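\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\im}{\operatorname{Im}}

\title{Estimating tail probabilities of all Schur-convex sphericity statistics\\ of a white Wishart matrix with one change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a real or complex white Wishart matrix of dimension $p\ge2$ with $n\ge p$ degrees of freedom, we construct one importance sampling distribution for every Schur-convex statistic of the trace-normalized eigenvalues and every threshold. The class includes the ratio of the $k$ largest eigenvalues to the trace, the statistics of John and Mauchly, and the condition number. For a tail probability $\alpha$, the relative second moment of the estimator is at most $\exp\{C(\ln(e/\alpha))^{3/4}(\ln p)^{1/4}\}$, where $C$ is an absolute constant. The estimator is therefore asymptotically efficient, in the number of replications, whenever $\ln(1/\alpha)/\ln p\to\infty$. This range is exact: if $\alpha\to0$ and the condition fails, no sampling distribution is asymptotically efficient for the whole class.
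\end{abstract}

\section{Introduction}

Suppose that the rows of an $n\times p$ matrix $\XX$ are independent centered Gaussian vectors, real ($\beta=1$) or complex ($\beta=2$), with covariance $\sigma^2I_p$. Let $\lambda_1>\cdots>\lambda_p$ be the eigenvalues of $\XX^H\XX$, and let $P$ be their law. We assume $2\le p\le n$. For $p>n$, one keeps the nonzero eigenvalues and exchanges $n$ and $p$. Put
\[
o_k(\lambda)=\ln\frac{\lambda_1+\cdots+\lambda_k}{\lambda_{k+1}+\cdots+\lambda_p},\qquad 1\le k<p,
\]
and write $\lambda'\succeq\lambda$ if $o_k(\lambda')\ge o_k(\lambda)$ for all $k$. This is majorization of the trace-normalized spectra \cite{MOA}. Let $\cA$ be the class of Borel sets $A$ such that $\lambda\in A$ and $\lambda'\succeq\lambda$ imply $\lambda'\in A$. Our goal is to estimate small probabilities $\alpha=P(A)$ for $A\in\cA$.

The class $\cA$ contains the rejection region of every sphericity test that rejects for large values of a Schur-convex function of $\lambda/\sum_i\lambda_i$. Examples are
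\[
U^k_{n,p}=\frac{p(\lambda_1+\cdots+\lambda_k)}{\lambda_1+\cdots+\lambda_p},\qquad
\frac{\sum_i\lambda_i^2}{(\sum_i\lambda_i)^2},\qquad
\frac{(\sum_i\lambda_i)^p}{\prod_i\lambda_i},\qquad
\frac{\lambda_1}{\lambda_p}.
\]
The second and third are the statistics of John and Mauchly \cite{Muirhead}. Very small $p$-values of such tests are needed when many hypotheses are examined together.

Provably efficient simulation has so far been developed for one statistic at a time. Jiang et al.~\cite{JLX} treated the extreme eigenvalues of a Wishart matrix, and Ma and Wang~\cite{MW} those of the Jacobi ensemble. He and Xu~\cite{HX} constructed an asymptotically efficient estimator of $P(U^1_{n,p}>u)$ when $p/n\to\gamma$ and $u>(1+\sqrt\gamma)^2$ is fixed. They explained that even the closely related targets $\lambda_1$ and $U^1_{n,p}$ led them to different changes of measure, and they left the theory for $U^k_{n,p}$ open. In each case the sampler imitates the way in which the rare event occurs, so that mechanism has to be identified first.

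We ask whether the change of measure must depend on the statistic at all. The answer is decided by the size of $\alpha$. One measure is asymptotically efficient for all of $\cA$ if and only if $\alpha$ is smaller than every power of $1/p$. No relation between $n$ and $p$ is needed, and the proof computes no rate function. The reason is that, at rarity $e^{-L}$ with $L/\ln p\to\infty$, a spectrum is determined by $o(L)$ numbers up to a deformation of small cost.

Several ingredients come from earlier work. Giving equal mass to strata is the multicanonical idea \cite{BN}, applied numerically to random matrices in \cite{SIH}. Adding the nominal law to a mixture is defensive sampling \cite{Hes}. Samplers for many events at once were studied for sums of fixed dimension in \cite{BNW}, and for finite lists of targets in \cite{BM}. Our change of variables is a standard device for log-gases \cite{BLS}. Our local law is a version, uniform in $n/p$, of that of Bourgade et al.~\cite{BMP}, and the use of eigenvalue locations to improve convexity follows \cite{BEY}. The lower bound rests on a phenomenon exploited by Jain et al.~\cite{JKM}: convex statistics attached to different distances from the spectral edge fluctuate almost independently.

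Section~\ref{sec:is} gives the sampler and the main theorems. Section~\ref{sec:app} contains applications, and Section~\ref{sec:con} says what remains open. The proofs are in Sections~\ref{sec:p1} and~\ref{sec:p2}.

\section{Importance sampling estimation}\label{sec:is}

The sets in $\cA$ are scale invariant, so we take $\E|\XX_{ij}|^2=1$. We identify $\lambda$ with $x=(\ln\lambda_1,\ldots,\ln\lambda_p)$. On the chamber $x_1>\cdots>x_p$, the Wishart eigenvalue density becomes a constant times $e^{-V}$, where
\begin{equation}\label{V}
V(x)=\frac\beta2\sum_i(e^{x_i}-nx_i)-\beta\sum_{i<l}\ln\sinh\frac{x_i-x_l}{2}.
\end{equation}
The function $V$ is convex. Throughout, $c$ and $C$ are positive absolute constants, $a\asymp b$ means $cb\le a\le Cb$, and $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set.

For a sampling measure $Q$, the unbiased estimator of $\alpha=P(A)$ is $\mathbf 1_A\,dP/dQ$. Its relative second moment is
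\[
R(Q,A)=\alpha^{-2}\,\E_Q\{(\mathbf 1_A\,dP/dQ)^2\}.
\]
We set $R=\infty$ if the restriction of $P$ to $A$ is not absolutely continuous with respect to $Q$. By Chebyshev's inequality, $O(R)$ replications give a prescribed relative accuracy with prescribed confidence. Direct Monte Carlo has $R=1/\alpha$. As in \cite{HX}, asymptotic efficiency means $\ln R/\ln(1/\alpha)\to0$.

We first define a finite family $\cS_L$ of disjoint strata for each level $L\ge C_0\ln p$. The absolute constants $C_0,C_1,C_2$ are fixed in the proof. Put
\[
\epsilon=(\ln p/L)^{1/4},\qquad \Delta=\epsilon L=L^{3/4}(\ln p)^{1/4},\qquad K=L^{2/3}.
\]

\paragraph{Case I: $p\ge L^{0.7}$.}
Let $w=2\sqrt{np}$ and $\lambda_\pm=n+p\pm w$. The Marchenko--Pastur measure of total mass $p$ is
\[
\mu(dt)=(2\pi t)^{-1}\sqrt{(t-\lambda_-)(\lambda_+-t)}\;\mathbf 1(\lambda_-<t<\lambda_+)\,dt .
\]
We cut its support dyadically toward both edges. For $j\in\mathbb Z$, define
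\[
g_j=2^{-|j|}w,\qquad
t_j=\begin{cases}\lambda_+-g_j,&j\ge0,\\ \lambda_-+g_j,&j\le0,\end{cases}\qquad
\rho_j=\frac{2^{|j|/2}}{w},\qquad m_j=\frac{g_j}{\rho_j},\qquad k_j=\frac{m_j}{t_j}.
\]
Then $k_j\rho_j=g_j/t_j\le1$, $t_{j+1}\le2t_j$, $\mu([t_j,t_{j+1}])\asymp k_j$ and $k_0\asymp p$. Each step away from $j=0$ divides $k_j$ by a factor in $[\sqrt2,3\sqrt2]$. Let $J_-$ and $J_+$ be the smallest and largest $j$ with $k_j\ge K$, so that $|J_\pm|\asymp\ln p$. With $i_j=\lceil\mu([t_j,\infty))\rceil$, partition $\{1,\ldots,p\}$ into the \emph{windows}
\[
W_{J_+}=\{i\le i_{J_+}\},\qquad W_j=\{i_{j+1}<i\le i_j\}\quad(J_-<j<J_+),\qquad W_{J_-}=\{i>i_{J_-+1}\}.
\]
We call $W_{J_\pm}$ \emph{outer} and the others \emph{inner}. Every window has $|W_j|\asymp k_j$.

Let $\Omega$ be the set of points of the chamber that satisfy
\begin{align}
|\lambda_{i_j}-t_j|&\le g_j/10 &&(J_-\le j\le J_+),\label{O1}\\
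|x_i-\ln t_j|&\le L^8\rho_j &&(i\in W_j,\ j=J_\pm),\label{O2}\\
\textstyle\sum_{i\in W_{J_+}}\lambda_i&\le C_1m_{J_+}.\label{O3}
\end{align}
This set is bounded and convex in $x$. Hence it contains $\bar x=\E(x\mid\Omega)$. Split every inner window into $b=\lceil\epsilon^{-2}\rceil$ blocks of consecutive indices whose sizes differ by at most one. For an index $i$ and a block $B$ in an inner window $W_j$, put
\[
\xi_i=\frac{x_i-\bar x_i}{\rho_j|W_j|^{1/2}},\qquad Y_B=|B|^{-1/2}\sum_{i\in B}\xi_i .
\]
The \emph{label} of $x$ lists the integers $\lfloor Y_B\rfloor$ for all blocks and the integers $\lfloor(x_i-\ln t_j)/\rho_j\rfloor$ for $i\in W_j$, $j=J_\pm$. A stratum is the set of points with a given label. The family $\cS_L$ consists of the strata of positive probability for which $\sum_B|\lfloor Y_B\rfloor|\le C_2\Delta$ and the other entries of the label have modulus at most $L^8+1$.

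\paragraph{Case II: $p<L^{0.7}$.}
Intersect the chamber with the cubes of a grid of mesh $L^{-4}n^{-1/2}$. The family $\cS_L$ consists of the resulting sets that have positive probability and meet $\{\max_i|x_i-\ln n|\le L^3n^{-1/2}\}$.

\begin{algorithm}\label{alg}
Let $L_r=2^rC_0\ln p$. One replication is generated as follows.
\begin{itemize}
\item[] \emph{Step 1.} Draw $r\in\{0,1,\ldots\}$ with probability $2^{-r-1}$.
\item[] \emph{Step 2.} If $r=0$, draw $x$ from $P$. Otherwise choose $S$ uniformly from $\cS_{L_r}$ and draw $x$ from $P(\cdot\mid S)$.
\item[] \emph{Step 3.} Store $x$ with its weight $dP/dQ_*(x)$, where the law $Q_*$ of $x$ is given by
\[
\frac{dQ_*}{dP}=\frac12+\sum_{r\ge1}\frac{2^{-r-1}}{|\cS_{L_r}|}\sum_{S\in\cS_{L_r}}\frac{\mathbf 1_S}{P(S)}.
\]
\end{itemize}
For any $A$, the average of $\mathbf 1_A\,dP/dQ_*$ over the stored sample estimates $P(A)$.
\end{algorithm}

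The measure $Q_*$ depends only on $(n,p,\beta)$. In what follows, $\ell=\ln(e/\alpha)$.

\begin{theorem}\label{thm1}
For $\beta\in\{1,2\}$, all $2\le p\le n$ and every $A\in\cA$ with $P(A)=\alpha>0$,
\[
R(Q_*,A)\le\exp\{C\ell^{3/4}(\ln p)^{1/4}\}.
\]
\end{theorem}

\begin{theorem}\label{thm2}
Let $\beta\in\{1,2\}$, $2\le p\le n$ and $C\le\ell\le(\ln p)^2$. For every probability measure $Q$ there is an $A\in\cA$ with $P(A)=\alpha$ and
\[
R(Q,A)\ge\exp\{c\min(\ell,\ln p)\}.
\]
\end{theorem}

\begin{corollary}\label{cor1}
Take any sequence of triples $(n,p,\alpha)$ with $2\le p\le n$ and $\alpha\to0$. There are sampling measures $Q$ along this sequence such that
\[
\sup_{A\in\cA,\ P(A)=\alpha}\frac{\ln R(Q,A)}{\ln(1/\alpha)}\longrightarrow0
\]
if and only if $\ln(1/\alpha)/\ln p\to\infty$. In that case one may take $Q=Q_*$.
\end{corollary}

Sufficiency is Theorem~\ref{thm1}. If $\ell/\ln p$ is bounded along a subsequence, then $p\to\infty$ along it, and Theorem~\ref{thm2} keeps the supremum away from zero.

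\begin{remark}
A grid in all $p$ coordinates, as in Case II, has exponentially many cells in $p$ and is useful only when $\ell$ is much larger than $p$. The regime $\ell\asymp p$ of \cite{HX} is already outside that range. In Case I a label has only $O(\sqrt{L\ln p}+L^{2/3})$ entries.
\end{remark}

\begin{remark}
The theorems count replications and treat Algorithm~\ref{alg} as exact. Each stratum is a bounded polytope in $x$. Thus drawing from $P(\cdot\mid S)$ and computing $P(S)$ and $\bar x$ are log-concave sampling and integration problems, for which randomized polynomial-time approximation algorithms are available \cite{LV}. None of them involves $A$. If only $\alpha\ge\alpha_0$ is of interest, the levels above $2\ln(e/\alpha_0)$ may be replaced by $P$. We have not implemented the method, and we do not claim that it is faster than a specialized sampler at moderate sizes.
\end{remark}

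\section{Applications}\label{sec:app}

\paragraph{Leading eigenvalues.}
Let $p/n\to\gamma\in(0,1]$, and fix $k$ and $u>k(1+\sqrt\gamma)^2$. Since $U^k_{n,p}\le kU^1_{n,p}$, the probability $P(U^k_{n,p}>u)$ is exponentially small in $n$ \cite{BDMN,HX}. Hence $Q_*$ is asymptotically efficient for it. This provides an efficient estimator for the problem left open in \cite{HX}, though not an analysis of the algorithm suggested there. Theorem~\ref{thm1} also allows $k$, $u$ and $n/p$ to vary arbitrarily, provided $\ln(1/\alpha)/\ln p\to\infty$.

\paragraph{Optimal and combined tests.}
Let $\Lambda=\operatorname{diag}(\lambda)/\sum_i\lambda_i$. Against a covariance $\Sigma$, the likelihood ratio of $\Lambda$ is proportional to $\int\{\operatorname{tr}(\Sigma^{-1}O\Lambda O^H)\}^{-\beta np/2}\,dO$, with Haar measure on the orthogonal or unitary group. This is symmetric and convex in $\Lambda$. So Theorem~\ref{thm1} covers every most powerful invariant test. It also covers every nondecreasing function of several Schur-convex statistics, such as Fisher's combination of their $p$-values.

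\paragraph{Choosing the statistic after seeing the data.}
The smallest $p$-value that a Schur-convex statistic can assign to $\lambda$ is $\pi(\lambda)=P(\{\lambda':\lambda'\succeq\lambda\})$. The proof of Theorem~\ref{thm1} bounds the effect of this selection.

\begin{corollary}\label{cor2}
For $\beta\in\{1,2\}$, $2\le p\le n$ and $0<\alpha\le1$, we have $P(\pi\le\alpha)\le\alpha\exp\{C\ell^{3/4}(\ln p)^{1/4}\}$.
\end{corollary}

\section{Conclusions and extensions}\label{sec:con}

Under the Gaussian null hypothesis, one weighted sample serves all Schur-convex sphericity tests efficiently exactly when their size is superpolynomially small in the dimension. Two questions remain. The first is the order of $\inf_Q\sup_A\ln R(Q,A)$ when $\ell/\ln p\to\infty$; we do not claim that the exponent $3/4$ is optimal. The second is whether the same range can be reached by a sampler with closed-form weights.

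\section{Proof of Theorem~\ref{thm1}}\label{sec:p1}

The main point is that a stratum containing one regular point of $A$ has probability at most $\alpha e^{C\Delta}$. The argument has five steps.
\begin{itemize}
\item[] \emph{Step 1.} Bound the cost of moving all eigenvalues by a smooth map.
\item[] \emph{Step 2.} Show that $P(\Omega^c)\le e^{-3L}$.
\item[] \emph{Step 3.} Compare $\xi$ with independent Gaussian variables.
\item[] \emph{Step 4.} Construct cheap maps that move a spectrum upward in the order $\succeq$.
\item[] \emph{Step 5.} Use these maps to send most of a stratum into $A$.
\end{itemize}
Steps 2--4 concern Case I. The constant $C_0$ is chosen last, so $L$ may be assumed large, and in Case I so may $p$.

We use one crude bound in both cases. The reciprocal of a diagonal entry of $(\XX^H\XX)^{-1}$ is distributed as $\chi^2_m/\beta$, where $m=\beta(n-p+1)\ge\beta n/p$. Also $\Pr(\chi_m^2\le ms)\le\sqrt{es}$ for $s>0$. Since $1/\lambda_p\le\operatorname{tr}(\XX^H\XX)^{-1}$, we get $P(\lambda_p\le ns)\le2p^2\sqrt s$. In particular,
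\begin{equation}\label{small}
P(\lambda_p\le ne^{-30L})\le e^{-10L}.
\end{equation}

\subsection*{Step 1. Change of variables}

Put
\[
\cE_x(\theta)=\sum_i\lambda_i|\theta_i|^2+\sum_{i<l}\frac{\lambda_i\lambda_l}{(\lambda_i-\lambda_l)^2}|\theta_i-\theta_l|^2 .
\]
The pair weight equals $[4\sinh^2\{(x_i-x_l)/2\}]^{-1}$. By \eqref{V}, the Hessian of $V$ lies between $\cE_x/2$ and $2\cE_x$. For a $C^1$ function $\phi$ on $\mathbb R$, write $\phi(x)=(\phi(x_i))_i$ and
\[
\Xi_\phi=\sum_i\{\phi'(x_i)-\phi(x_i)\partial_iV(x)\},\qquad H_\phi=\cE_x\{\phi(x)\}+\sum_i|\phi'(x_i)|^2 .
\]

\begin{lemma}\label{L1}
Let $\phi$ be real with $|\phi|,|\phi'|\le1/2$. For $|s|\le1$, put $T_sx=x+s\phi(x)$ and
\[
h_s(x)=V(x)-V(T_sx)+\sum_i\ln\{1+s\phi'(x_i)\}.
\]
Then $\E(\mathbf 1_Fe^{h_s})=P(T_sF)$ for Borel sets $F$, and $h_s\ge s\Xi_\phi-Cs^2H_\phi$. If $H_\phi\le H$ on $F$ and $0<s\le1$, then
\begin{equation}\label{holder}
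P(F)\le e^{CsH}P(T_sF)^{1/(1+s)}.
\end{equation}
\end{lemma}

\begin{proof}
The map $T_s$ is a diffeomorphism of the chamber, which gives the identity. It changes each $\lambda_i$ by a bounded factor, and it replaces a gap $a=x_i-x_l$ by one of size at least $\max(a/2,a-1)$. Hence $\cE_{T_sx}\le C\cE_x$ and $\partial_s^2h_s\ge-CH_\phi$. Taylor's formula gives the bound on $h_s$. On $F$ we therefore have $h_s+sh_{-1}\ge-CsH$, so
\[
P(F)\le e^{CsH}\,\E\{\mathbf 1_Fe^{h_s/(1+s)}e^{sh_{-1}/(1+s)}\}.
\]
H\"older's inequality and $\E e^{h_{-1}}=1$ give \eqref{holder}.
\end{proof}

\subsection*{Step 2. Location of the eigenvalues}

\begin{lemma}\label{L2}
For a suitable $C_1$, we have $P(\Omega^c)\le e^{-3L}$.
\end{lemma}

\begin{proof}
\emph{(a) An approximate quadratic equation.} Fix $z=u+\mathrm iy$ with $y>0$. Put
\[
G=\sum_i\frac1{z-\lambda_i},\qquad M=\sum_i\frac{\lambda_i}{|z-\lambda_i|^2},
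\]
and define $G_+$ and $M_+$ in the same way with $\mu$ in place of $\sum_i\delta_{\lambda_i}$. By the Marchenko--Pastur equation, $G_+$ and $G_-=1-(n-p)/z-G_+$ are the roots of $z\zeta^2-(z-n+p)\zeta+p=0$. Let $\delta_\pm=|G-G_\pm|$. The imaginary parts of $zG$, $zG_+$ and $zG_-$ are $-yM$, $-yM_+$ and $y(1+M_+)$. Moreover, $\im G\le0$ and $\im G_-\ge|\im G_+|$. It follows that
\begin{equation}\label{signs}
|z|\delta_-\ge y(1+M),\qquad |z|\delta_+\ge y|M-M_+|,\qquad |\im(G-G_+)|\le\min(\delta_+,\delta_-).
\end{equation}
We claim that for each $\nu\ge\ln p$, with probability at least $1-Ce^{-\nu}$,
\begin{equation}\label{loop}
\delta_+\delta_-\le C\{\sqrt\nu\,(1+M)/|z|+\nu/y^2\}.
\end{equation}

Take $\phi(v)=1/(z-e^v)$. Using $\phi(x_i)-\phi(x_l)=(\lambda_i-\lambda_l)\phi(x_i)\phi(x_l)$, we find $H_\phi\le M+M^2$ and
\[
\Xi_\phi=\frac\beta2\,z(G-G_+)(G-G_-)+\Big(1-\frac\beta2\Big)\sum_i\frac{\lambda_i}{(z-\lambda_i)^2}.
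\]
The last sum has modulus at most $M$. With $s_0=y^2/(4|z|)$, we have $|s_0\phi|,|s_0\phi'|\le1/2$, and hence $M\le p/s_0$. Fix $0<s\le s_0$, and apply Lemma~\ref{L1} and Markov's inequality to the real and imaginary parts of $\pm s\phi$. Outside an event of probability $4e^{-2\nu}$,
\[
|\Xi_\phi|\le Cs(1+M)^2+4\nu/s .
\]
Use this simultaneously for $s=2^{-r}\min(s_0,\sqrt\nu)$, $0\le r\le1+\log_2(1+p)$. One of these values is within a factor two of $\min\{s_0,\sqrt\nu/(1+M)\}$. For that value the bound is $C\{\sqrt\nu(1+M)+\nu/s_0\}$, which proves \eqref{loop}.

\emph{(b) Smooth counts.} By \eqref{signs}, inequality \eqref{loop} implies $\delta_+\delta_-\le C(\sqrt\nu\,\delta_-/y+\nu/y^2)$, and so $\min(\delta_+,\delta_-)\le C\sqrt\nu/y$. Write $\|Z\|_L=(\E|Z|^L)^{1/L}$. Integrating the tail gives $\|\im(G-G_+)\|_L\le C\sqrt L/y$ at every $z$.

The derivative of an analytic function at $z$ is bounded by $C/y$ times the mean modulus of its imaginary part on the circle of radius $y/2$ about $z$. By Minkowski's inequality, $\|G'-G_+'\|_L\le C\sqrt L/y^2$. Integration along the vertical ray above $z$ now yields $\|G-G_+\|_L\le C\sqrt L/y$.

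Call $\chi$ a \emph{bump} if, for some $g>0$, it is supported in an interval of length $Cg$ and $|\chi^{(r)}|\le Cg^{-r}$ for $r=0,1,2$. Let $\tilde\chi(u+\mathrm iy)=\{\chi(u)+\mathrm iy\chi'(u)\}\vartheta(y/g)$, where $\vartheta$ is a fixed smooth cutoff equal to one near zero. Then $\bar\partial\tilde\chi$ is supported on a set of area $Cg^2$ and is bounded by $C|y|/g^2$. The Cauchy--Green formula gives
\begin{equation}\label{bump}
\Big\|\sum_i\chi(\lambda_i)-\int\chi\,d\mu\Big\|_L\le\frac1\pi\iint|\bar\partial\tilde\chi|\,\|G-G_+\|_L\,du\,dy\le C\sqrt L .
\end{equation}

\emph{(c) No distant outliers.} Let $u>0$ lie outside $[\lambda_-,\lambda_+]$, at distance $D\ge L^5g_j$ from it. Here $j=J_+$ on the right and $j=J_-$ on the left. Put
\[
D_*=\min(D,u),\qquad \kappa=\frac{D_*}{u}\sqrt{D(D+2w)},\qquad y=\frac{D_*}{2\sqrt\kappa},\qquad z=u+\mathrm iy.
\]
On both sides $D_*/u\ge g_j/(3t_j)$. Hence $\kappa\ge(k_j/3)(D/g_j)^{1/2}\ge(D/g_j)^{1/2}\ge L^{5/2}$, and $|z|\le2u$. The identity $z^2(G_--G_+)^2=(z-\lambda_-)(z-\lambda_+)$ gives
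\begin{equation}\label{sep}
y|G_+-G_-|\ge\sqrt\kappa/4.
\end{equation}
Differentiating $z(G_--G_+)$ at the real point $u$ gives $1+2M_+(u)=(D+w)/\sqrt{D(D+2w)}$. Since $M_+(z)\le M_+(u)$, it follows that $1+M_+(z)\le u/(4y^2)$.

Suppose that $[u,u+y]$ contains an eigenvalue. Then $M\ge u/(2y^2)\ge2(1+M_+)$. By \eqref{signs}, both $\delta_+$ and $\delta_-$ are at least $y(1+M)/(2|z|)\ge1/(8y)$. If \eqref{loop} holds, both are therefore at most $C\nu/y$. For $\nu=c\sqrt\kappa$ this contradicts \eqref{sep}. So $[u,u+y]$ contains an eigenvalue with probability at most $Ce^{-c\sqrt\kappa}$.

A range on which $D$ and $u$ each vary by a factor at most two is covered by $C\sqrt\kappa$ such intervals. For $u\ge ne^{-30L}$, each dyadic range of $D$ splits into at most $CL$ ranges of this kind. The total probability is at most $CL\exp(-cL^{5/4})$. Together with \eqref{small}, this shows that outside an event of probability $2e^{-10L}$,
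\begin{equation}\label{range}
\max(\lambda_--L^5g_{J_-},\,ne^{-30L})\le\lambda_p<\lambda_1\le\lambda_++L^5g_{J_+}.
\end{equation}

\emph{(d) The three constraints.} Let $0\le j\le J_+$. Take a smooth $\chi$ with values in $[0,1]$ that rises from $0$ to $1$ on $[t_j+g_j/20,t_j+g_j/10]$ and returns to $0$ on $[\lambda_++L^5g_j,\lambda_++2L^5g_j]$. By a dyadic partition of unity, it can be chosen as a sum of $O(\ln L)$ bumps. By \eqref{bump} and Markov's inequality, on \eqref{range} and outside a further event of probability $e^{-10L}$,
\[
\#\{i:\lambda_i>t_j+g_j/10\}\le\mu([t_j,\infty))-ck_j+C\sqrt L\ln L<i_j .
\]
The last step uses $k_j\ge L^{2/3}$. Letting $\chi$ rise on $[t_j-g_j/10,t_j-g_j/20]$ gives $\#\{i:\lambda_i\ge t_j-g_j/10\}\ge i_j$ in the same way. For $j<0$ we count from the left edge. This proves \eqref{O1}.

For $i$ in an outer window $W_j$, \eqref{O1} and \eqref{range} give $|\lambda_i/t_j-1|\le2L^5k_j\rho_j$, where $k_j\le5K$. If $k_j\rho_j\le L^{-6}$, then \eqref{O2} follows at once. Otherwise \eqref{range} gives $|x_i-\ln t_j|\le CL\le CL^7k_j\rho_j\le L^8\rho_j$.

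Finally, let $k=|W_{J_+}|$. The variable $(\sum_{i\le k}\lambda_i)^{1/2}$ is a $1$-Lipschitz function of $\XX$ with mean at most $C\sqrt{kn}$. Also $kn\asymp m_{J_+}$ and $kn\ge10L$. By Gaussian concentration, \eqref{O3} fails with probability at most $e^{-10L}$. We have excluded $O(\ln p)$ events of probability $O(e^{-10L})$, which proves the lemma.
\end{proof}

On $\Omega$ we have $\lambda_i\asymp t_j$ in each inner window $W_j$, and
\begin{equation}\label{mass}
\sum_{i\in W_j}\lambda_i\asymp m_j=2^{-3|j|/2}w^2\qquad(J_-\le j\le J_+).
\end{equation}
For $j=J_+$ the upper bound is \eqref{O3}. For $j=J_-$ the lower bound comes from the indices $i_{J_-+1}<i\le i_{J_-}$.

\subsection*{Step 3. Gaussian comparison}

We use the following theorem of Harg\'e~\cite{Harge}. If the density of a centered random vector $\xi$ is the $N(0,s^2I)$ density times a log-concave function, then $\E f(\xi)\le\E f(sZ)$ for every convex $f\ge0$, where $Z$ is standard Gaussian.

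\begin{lemma}\label{L3}
Let $\xi$ be the vector of the $\xi_i$ over all inner windows. For every convex $f\ge0$, we have $\E\{f(\xi)\mid\Omega\}\le\E f(CZ)$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$ and $\theta\in\mathbb R^p$, and let $a_j$ be the root mean square of $\theta$ over $W_j$. The terms $\lambda_i\theta_i^2$ with $i\in W_0$ contribute at least $cm_0a_0^2=ca_0^2/\rho_0^2$ to $\cE_x(\theta)$. Between adjacent inner windows the pair weights are at least $c(t_j/g_j)^2=c(k_j\rho_j)^{-2}$. By the triangle inequality,
\[
\sum_{i\in W_j,\ l\in W_{j+1}}(\theta_i-\theta_l)^2\ge|W_j||W_{j+1}|(a_j-a_{j+1})^2 .
\]
Summing over inner windows, we obtain
\[
\cE_x(\theta)\ge c\Big\{\frac{a_0^2}{\rho_0^2}+\sum_j\frac{(a_j-a_{j+1})^2}{\rho_j^2}\Big\}\ge c\sum_j\frac{a_j^2}{\rho_j^2}.
\]
For the second inequality, write $a_j$ as a telescoping sum starting from $a_0$, note that $\rho_l/\rho_j=2^{-(|j|-|l|)/2}$, and apply Young's convolution inequality.

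Thus $V-c|\xi|^2$ is convex on the convex set $\Omega$. Marginals of log-concave functions are log-concave \cite{Prekopa}. So, given $\Omega$, the centered vector $\xi$ has density $e^{-c|\xi|^2}$ times a log-concave function, and Harg\'e's theorem applies.
\end{proof}

For a set $B$ of consecutive indices in an inner window, put
\[
r_B=|B|^{-1/2}\max_{k\in B}\Big|\sum_{i\in B,\ i\le k}\xi_i\Big|.
\]
This is a convex function of $\xi$. When $\xi$ is replaced by $CZ$, the variables $r_B$ for disjoint sets are independent, and L\'evy's inequality gives $\E e^{cr_B^2}\le2$. Lemma~\ref{L3} and Jensen's inequality therefore give, for disjoint sets $B$ and weights $v_B\in[0,1]$,
\begin{equation}\label{mgf}
\E\Big\{\exp\Big(c\sum_Bv_Br_B^2\Big)\,\Big|\,\Omega\Big\}\le2^{\sum_Bv_B}.
\end{equation}

\subsection*{Step 4. Spreading the spectrum}

For a sequence $a$ indexed by windows, put $\hat a_j=\sum_l2^{-|j-l|/2}a_l$, so that $|\hat a|\le C|a|$. For $x,x'\in\Omega$, define
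\[
e_j(x,x')=\begin{cases}
(\rho_j|W_j|)^{-1}\max_{k\in W_j}\big|\sum_{i\in W_j,\ i\le k}(x_i-x_i')\big|,&W_j\text{ inner},\\[2pt]
\rho_j^{-1}\max_{i\in W_j}|x_i-x_i'|,&W_j\text{ outer}.
\end{cases}
\]
For each inner window choose a nondecreasing $C^1$ function $\phi_j$, called a \emph{ramp}, with the following properties. It has total increase $\rho_j$, and it increases only at points $v$ for which $e^v$ lies in the middle third of $[t_j,t_{j+1}]$. That interval of values $v$ has length of order $k_j\rho_j$, so we may require $\phi_j'\le C/k_j$. The ramp vanishes to the left of the interval if $j\ge0$, and to the right if $j<0$.

By \eqref{O1}, on $\Omega$ the windows $W_l$ with $l>j$ lie above this interval, and those with $l<j$ lie below it. For $\tau\ge0$ supported on the inner windows, put
\[
\phi_\tau=\sum_j\tau_j\phi_j,\qquad T^\tau x=x+\phi_\tau(x).
\]

\begin{lemma}\label{L4}
Let $x,x'\in\Omega$, $k\in W_j$ with $k<p$, and $j^*=j-\operatorname{sign}(j)$.
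\begin{itemize}
\item[(a)] $|o_k(x)-o_k(x')|\le C\rho_j\hat e_j(x,x')$.
\item[(b)] If $|\tau|\le cK$, then $|\phi_\tau|,|\phi_\tau'|\le1/2$ on $\mathbb R$, and $H_{\phi_\tau}(x)\le C|\tau|^2$.
\item[(c)] If $|\tau|\le cK$, then $o_k(T^\tau x)-o_k(x)\ge c\rho_j\tau_{j^*}$.
\end{itemize}
\end{lemma}

\begin{proof}
The derivative of $o_k$ in the direction $\theta$ is
\begin{equation}\label{deriv}
\frac{\sum_{i\le k}\lambda_i\theta_i}{\sum_{i\le k}\lambda_i}-\frac{\sum_{i>k}\lambda_i\theta_i}{\sum_{i>k}\lambda_i}.
\end{equation}

(a) Take $\theta=x-x'$, and evaluate \eqref{deriv} on the segment from $x'$ to $x$, which lies in $\Omega$. For an interval $I\subset W_l$ we have $|\sum_{i\in I}\lambda_i\theta_i|\le Cm_l\rho_le_l=Cg_le_l$. In an inner window this is summation by parts, since $\lambda_i$ is monotone in $i$. In an outer window it follows from \eqref{mass}.

Let $j\ge0$. If $j=J_+$, the first ratio in \eqref{deriv} has modulus at most $\rho_je_j$. Otherwise its denominator includes $W_{j+1}$, so its modulus is at most $C\sum_{l\ge j}g_le_l/m_j\le C\rho_j\hat e_j$. The second denominator includes $W_{-1}$, so the second ratio has modulus at most $C\sum_lg_le_l/m_0\le C\rho_0\hat e_0\le C\rho_j\hat e_j$. For $j<0$ the two ratios exchange roles.

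(b) The $\rho_j$ grow geometrically in $|j|$ and satisfy $\rho_j\le1/k_j\le1/K$. Hence $|\phi_\tau|+|\phi'_\tau|\le C|\tau|/K$. For $i\in W_j$,
\[
|\phi_\tau(x_i)|\le\rho_j\hat\tau_j,\qquad \phi_\tau'(x_i)\le C\tau_j/k_j .
\]
Since $m_j\rho_j^2\le1$, the single-index terms of $H_{\phi_\tau}$ sum to at most $C|\tau|^2$.

Now consider pairs from $W_j\times W_l$. If $|j-l|\le1$, we use $2\sinh(a/2)\ge a$ and the bound on the slopes of $\phi_j$ and $\phi_l$. Each pair contributes at most $C(\tau_j^2+\tau_l^2)/k_j^2$, and there are $O(k_j^2)$ pairs. If $|j-l|\ge2$, the pair weights are at most $Ct_jt_l/\max(g_j,g_l)^2$, by \eqref{O1} and because the weight decreases with the gap. These pairs contribute at most
\[
C\,\frac{m_jm_l(\rho_j^2\hat\tau_j^2+\rho_l^2\hat\tau_l^2)}{\max(g_j,g_l)^2}\le C\,2^{-||j|-|l||/2}(\hat\tau_j^2+\hat\tau_l^2).
\]
Summing over $j$ and $l$ proves (b).

(c) Evaluate \eqref{deriv} at $x+s\theta$, with $\theta=\phi_\tau(x)$ and $0\le s\le1$. It is the mean of $\theta_I-\theta_{I'}$ for independent indices $I\le k<I'$ drawn with weights $\lambda_ie^{s\theta_i}\asymp\lambda_i$. Every ramp contributes a nonnegative amount. The ramp $j^*$ contributes $\rho_{j^*}\tau_{j^*}$ whenever $I$ is in a window above $j^*$ and $I'$ is in a window below it.

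For $j>0$ it suffices that $I'\in W_{-1}$. For $j<0$ it suffices that $I\in W_1$. For $j=0$ it suffices that both hold. By \eqref{mass}, $W_1$ and $W_{-1}$ each carry a fixed share of the trace, so the event in question has probability at least $c$. Integrating over $s$ proves (c).
\end{proof}

\subsection*{Step 5. Probability of a stratum}

\begin{lemma}\label{L5}
In both cases $|\cS_L|\le e^{C\Delta}$. There is a set $\cG$ with $P(\cG^c)\le e^{-2L}$, covered by $\cS_L$ up to a null set, with the following property. If $A\in\cA$, $P(A)\le\alpha$ and $e^{-L}\le\alpha\le1$, then every $S\in\cS_L$ that meets $A\cap\cG$ satisfies $P(S)\le\alpha e^{C\Delta}$.
\end{lemma}

\begin{proof}
\emph{Case I.} The number of blocks is $q\le Cb\ln p\le C\epsilon^2L$. Let $\cG=\Omega\cap\{\sum_Br_B^2\le CL\}$, where the sum runs over the blocks. Lemma~\ref{L2} and \eqref{mgf} give $P(\cG^c)\le e^{-2L}$ for a suitable $C$. Since $|Y_B|\le r_B$, on $\cG$ we have
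\[
\sum_B|\lfloor Y_B\rfloor|\le q+\sqrt{CqL}\le C_2\Delta .
\]
This fixes $C_2$ and, with \eqref{O2}, proves the covering statement. Counting labels gives
\[
|\cS_L|\le2^{2q+C_2\Delta}(2L^8+3)^{CK}\le e^{C\Delta}.
\]

Fix $x'\in S\cap A\cap\cG$, and let $x\in S\cap\cG$. The two points have the same label. Hence $e_j(x,x')\le1$ in the outer windows. In an inner window, a partial sum consists of complete blocks and part of one more block, so
\[
e_j(x,x')\le\sqrt{2/b}\,\Big[b+\max_{B\subset W_j}\{r_B(x)+r_B(x')\}\Big].
\]
Therefore $\sum_je_j^2\le C(b\ln p+L/b)\le C\epsilon^2L$.

Put $\tau_j=\lceil C\hat e_j\rceil$ in the inner windows, with $C$ large. Since $\hat e_j\le\sqrt2\,\hat e_{j^*}$, parts (a) and (c) of Lemma~\ref{L4} give $T^\tau x\succeq x'$. Thus $T^\tau x\in A$. We have shown that $S\cap\cG$ is covered by the sets
\[
F_\tau=\{x\in\Omega:T^\tau x\in A\},
\]
where $\tau$ runs over nonnegative integer vectors with $|\tau|^2\le C\epsilon^2L$. Such a vector has $O(\ln p)$ entries with sum at most $|\tau|^2$, so there are at most $e^{C\Delta}$ of them.

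Since $|\tau/\epsilon|\le C\sqrt L\le cK$, Lemma~\ref{L4}(b) allows us to use \eqref{holder} with $\phi=\phi_{\tau/\epsilon}$, $s=\epsilon$ and $H=CL$. This yields
\[
P(F_\tau)\le e^{C\epsilon L}\alpha^{1/(1+\epsilon)}\le\alpha e^{C\Delta}.
\]
Summing over $\tau$ and adding $P(\cG^c)\le\alpha$ proves the bound on $P(S)$.

\emph{Case II.} Here $|\cS_L|\le(2L^7+2)^p\le e^{C\Delta}$. Let
\[
\cG=\{\max_i|x_i-\ln n|\le L^3n^{-1/2},\ \lambda_1\le n+L^2\sqrt n\}.
\]
Since $p\le L$, the standard bound on extreme singular values \cite{Ver} gives $\max_i|\sqrt{\lambda_i}-\sqrt n|\le C\sqrt L$ with probability at least $1-e^{-3L}$. This implies $\cG$ when $n\ge L^2$. When $n<L^2$, it implies $\cG$ together with \eqref{small}. Hence $P(\cG^c)\le e^{-2L}$.

Put $v_i=2(p-i)L^{-4}n^{-1/2}$. If $x$ and $x'$ lie in the same cube, then $x_i+v_i-x_i'$ is nonincreasing in $i$, so $x+v\succeq x'$. Thus $S+v\subset A$ whenever $S$ meets $A$. The shift increases all gaps. So for $x\in\cG$, \eqref{V} gives
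\[
V(x+v)-V(x)\le\sum_i\{(\lambda_i-n)_+v_i+\lambda_iv_i^2\}\le1 .
\]
Hence $P(S\cap\cG)\le e\alpha$, and the lemma follows.
\end{proof}

We can now prove Theorem~\ref{thm1}. Since $dP/dQ_*\le2$, we always have $R\le2/\alpha\le e^\ell$. This suffices when $\ell\le2C_0\ln p$. Otherwise choose $L=L_r\in[\ell,2\ell)$. At almost every point of $A\cap\cG$, with $S$ the stratum containing that point, Lemma~\ref{L5} gives
\[
dP/dQ_*\le2^{r+1}|\cS_L|\,P(S)\le\alpha e^{C\Delta}.
\]
Consequently,
\[
\alpha^2R(Q_*,A)=\E(\mathbf 1_A\,dP/dQ_*)\le\alpha^2e^{C\Delta}+2e^{-2L}\le\alpha^2(e^{C\Delta}+2).
\]
Since $\Delta\asymp\ell^{3/4}(\ln p)^{1/4}$, the theorem is proved. \qed

\begin{proof}[Proof of Corollary~\ref{cor2}]
The bound is trivial for $\ell\le2C_0\ln p$. Otherwise take $L$ as above. If $x\in\cG$ and $\pi(x)\le\alpha$, apply Lemma~\ref{L5} with $A=\{x':x'\succeq x\}$ to the stratum of $x$. Summing over strata gives $P(\pi\le\alpha)\le|\cS_L|\,\alpha e^{C\Delta}+e^{-2L}$.
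\end{proof}

\section{Proof of Theorem~\ref{thm2}}\label{sec:p2}

We construct many regions of size $\alpha$ such that a regular spectrum belongs to only a small fraction of them. The hypothesis makes both $\ell$ and $p$ large. Use the objects of Case I with $L=(\ln p)^2$. Let
\[
d=\lfloor c_1\min(\ell,\ln p)\rfloor,
\]
where $c_1\le1$ is small enough that $d\le\min(|J_-|,J_+)/2$. We decrease $c_1$ once more below. For $1\le j\le d$, put
\[
O_j(x)=\{o_{i_j}(x)-o_{i_j}(\bar x)\}/\rho_j .
\]

\paragraph{Step 1. The size of $O$.}
Let $v_l=\sum_{j=1}^d2^{-|j-l|/2}$, so that $v_l\le C$ and $\sum_lv_l\le Cd$. By Lemma~\ref{L4}(a) and the Cauchy--Schwarz inequality, on $\Omega$,
\[
|O|^2\le C\sum_lv_l\,e_l(x,\bar x)^2 .
\]
In the outer windows $v_l\le Cp^{-c}$ and $e_l\le2L^8$, so their contribution is bounded. In the inner windows $e_l(x,\bar x)=r_{W_l}$. Hence \eqref{mgf} gives $\E(e^{c|O|^2}\mid\Omega)\le e^{Cd}$. With Lemma~\ref{L2}, we obtain a constant $C_3$, independent of $c_1$, such that the sets
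\[
F_0=\Omega\cap\{|O|^2\le C_3d\},\qquad F_1=\Omega\cap\{|O|^2\le C_3\ell\}
\]
satisfy $P(F_0)\ge1/2$ and $P(F_1)\ge1-\alpha/2$.

\paragraph{Step 2. The regions.}
For a nonempty $\omega\subset\{1,\ldots,d\}$, let $Z_\omega=\sum_{j\in\omega}O_j$. This statistic is nondecreasing for $\succeq$. It is strictly increasing in $x_1$, so its law has no atoms. Choose $z_\omega$ such that $A_\omega=\{Z_\omega\ge z_\omega\}\in\cA$ has probability $\alpha$.

Let $\tau_{j-1}=c_2\sqrt{\ell/|\omega|}$ for $j\in\omega$, and let the other entries of $\tau$ be zero. Then $|\tau|^2=c_2^2\ell$. By Lemma~\ref{L4}(b) and \eqref{holder} with $s=1$,
\[
P(T^\tau F_0)\ge\tfrac14e^{-Cc_2^2\ell}>\alpha
\]
if $c_2$ is small. By Lemma~\ref{L4}(c), on $T^\tau F_0$ we have
\[
Z_\omega\ge\sqrt{|\omega|}\,\big(cc_2\sqrt\ell-\sqrt{C_3d}\,\big)\ge c_3\sqrt{|\omega|\ell}
\]
for some $c_3>0$, once $c_1$ is small. Therefore $z_\omega\ge c_3\sqrt{|\omega|\ell}$.

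\paragraph{Step 3. A region that $Q$ neglects.}
Form a random $\omega$ by including each index independently with a small fixed probability $\theta$. Call $\omega$ \emph{large} if $|\omega|\ge\theta d/2$. For $d$ large, this has probability at least $1/2$.

Fix $x\in F_1$. If $\omega$ is large and $x\in A_\omega$, then $Z_\omega(x)\ge c_3\sqrt{\theta d\ell/2}$. The mean of $Z_\omega(x)$ over $\omega$ is at most $\theta\sqrt{C_3d\ell}$, which is less than half of this threshold when $\theta$ is small. Since $|O(x)|^2\le C_3\ell$, Hoeffding's inequality gives
\[
\Pr\nolimits_\omega(\omega\text{ is large and }x\in A_\omega)\le e^{-cd}.
\]
Integrating over $x\in F_1$ with respect to $Q$, we find a large $\omega$ with $Q(A_\omega\cap F_1)\le2e^{-cd}$. By the Cauchy--Schwarz inequality,
\[
\alpha^2/4\le P(A_\omega\cap F_1)^2\le2e^{-cd}\alpha^2R(Q,A_\omega).
\]
Thus $R(Q,A_\omega)\ge e^{cd}/8$. The constant in the hypothesis can be chosen to make $d$ as large as needed, and the theorem follows. \qed

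\end{document}
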